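# Anneal, Kick and Prune: What Slow Annealing Selects in Architecture Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Anneal-and-prune architecture search lowers the temperature of a softmax over operations and removes those whose weight falls below a threshold. By analogy with simulated annealing, slow cooling and a cautious threshold are expected to return the best architecture. We determine what they return under stochastic gradient descent with a fixed learning rate, in the case where mixing operations lowers the loss. For a cell with any number of interacting two-operation edges, the output converges to that of an explicit greedy rule: find the largest update that any mini-batch can produce, decide that edge in its direction, and repeat. The rule depends on the validation distribution only through its support. For one edge we also find the energy of the low-temperature Gibbs law, and the mean loss does not appear in it. In least squares with independent errors, the search keeps the operation with the smaller worst-case error, whatever the mean squared errors. On an edge with any number of operations, one arbitrarily rare mini-batch can dictate the result.

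## 1 Introduction

Differentiable architecture search replaces the choice of an operation on each edge of a cell by a softmax mixture, which is trained by gradient descent [1]. The trained mixture is often better than each of its components, so rounding it loses accuracy. This loss is called the *relaxation bias* [2].

ASAP, due to Noy et al. [3], addresses the bias by cooling the softmax and pruning light operations during the search. Its practical schedule is borrowed from simulated annealing, and its authors describe the familiar trade-off: fast cooling and harsh pruning save time, while slow cooling and mild pruning protect the result. Their PAC theorem supports this view, assuming that the gradients are independent through time. The actual gradient contains the softmax weights as a factor, so it depends strongly on the past.

In this paper we take the analogy literally. Slow simulated annealing finds the minimum of an energy [4]. *What energy does anneal-and-prune search minimize, and which architecture does it return when it is cooled slowly?*

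The answer is governed by single updates of the architecture weights, which we call *kicks*. At low temperature, an edge receives a noticeable gradient only when two operations are nearly tied. One kick then breaks the tie, and the edge takes exponentially long to creep back. The mean gradient drives the return, but the extreme mini-batches determine how far the edge can get. The pruning threshold is therefore first crossed in the direction of the largest possible kick.

We prove three results. Theorem 1 identifies the architecture, the order of the decisions and their temperatures for a whole cell of two-operation edges, with no convexity or separability assumption. Theorem 2 identifies the energy of a single edge. Theorem 3 shows that an operation with a dominant kick wins among any number of operations.

## 2 Related Work

**Discretizing a relaxed architecture.** Temperature annealing is used in SNAS [2] and ASAP [3], and for binary gates in continuous sparsification [5]. Zela et al. [6] and Wang et al. [7] document failures of selecting operations by their architecture weights. Data poisoning of the search is studied empirically in [8]. We know of no earlier result that identifies the slow-cooling output by extreme gradients. Our results do not contradict the theorem of [3], whose independence assumption fails for the dynamics below.

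**Long-run behavior of stochastic gradient descent.** The closest result is due to Azizian et al. [9]. For coercive losses and vanishing step size, they show that the stationary law is approximately Gibbs, with an energy that depends on the loss and on the law of the noise. Cooling a softmax leads to the opposite limit: the step size of the logits tends to infinity, and the loss is flat at infinity. The resulting energy is explicit and sees only the support of the noise. It is also known that large steps can catapult the iterates into flat regions [10], and can make stochastic gradient descent converge to local maxima [11].

**Softmax dynamics.** Slow escape from a saturated softmax was analyzed by Mei et al. [12]. In bandits, where the objective is linear in the mixture, softmax gradient ascent finds the best action for every constant learning rate [13]. We treat objectives that prefer a mixture, and there the selected operation can be the worst one. Two of our tools, exponential supermartingales and conservation of the sum of the logits, are standard in that literature (see [14]). The picture of wells with lifetimes exponential in their depth is Bouchaud's trap model [15].

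## 3 Method

We first write the search as a Markov chain and define the greedy rule. We then state the theorems and outline their proofs.

### 3.1 The search and its kicks

The network weights are held fixed. Let $\ell(p,\xi)$ be the loss of mixture weights $p$ on a validation mini-batch $\xi$. The mini-batches are independent, with a common law $\mu$ whose support $\Xi$ is a compact metric space. Put $L(p)=\mathbb E\,\ell(p,\xi)$.

On an edge with architecture weights $\alpha$ and temperature $T$, the mixture is $p=\mathrm{softmax}(\alpha/T)$. Starting from $\alpha=0$, the update of [3] is

$$\alpha_i\leftarrow\alpha_i+p_i\big(r_i-\langle p,r\rangle\big),\qquad r=-\eta\nabla_p\ell(p,\xi).\tag{1}$$

As in the implementation of [3], the temperature is lowered once per epoch. Epoch $k=0,1,\dots$ has $n$ steps at temperature $T_k=T_0\beta^k$, where $0<\beta<1$. After each step, operations of weight below $\theta$ are removed. We write $\Lambda=\log\frac{1-\theta}{\theta}$.

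Our main setting is a cell of $M$ edges, each with two operations labelled $0$ and $1$. Let $p_i$ be the weight of operation 1 on edge $i$, and regard $\ell$ as a function of $p\in[0,1]^M$. Then $p_i=\sigma(x_i/T)$, where $\sigma$ is the logistic function and $x_i$ is the difference of the two architecture weights. Update (1) becomes

$$x_i\leftarrow x_i+g_i(p,\xi),\qquad g_i(p,\xi)=-2\eta\,p_i(1-p_i)\,\partial_i\ell(p,\xi).\tag{2}$$

An edge is *free* until $|x_i|/T>\Lambda$. It is then *decided*, and $p_i$ is fixed at $0$ or $1$. The search thus passes through smaller and smaller faces of the cube.

We make three assumptions.

- **(A1) Regularity.** $\nabla\ell$ is continuous on $[0,1]^M\times\Xi$ and Lipschitz in $p$, uniformly in $\xi$.
- **(A2) Mixing helps.** $\partial_iL(p)<0$ when $p_i=0$, and $\partial_iL(p)>0$ when $p_i=1$.
- **(A3) Small gradients occur.** There are $c_0,\rho>0$ such that, for every $p$, the law of $\nabla\ell(p,\xi)$ dominates $c_0$ times Lebesgue measure on $[-\rho,\rho]^M$.

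Assumption (A2) says that every edge has a relaxation bias, which is the situation annealing is meant for. Section 4.1 verifies all three assumptions for a least-squares problem.

The following deterministic rule will describe the output.

> **Algorithm 1: the largest-kick rule**
>
> Set $F_1=[0,1]^M$. For $j=1,\dots,M$:
>
> 1. For each edge $i$ that is free in $F_j$ and each $v\in\{0,1\}$, compute the largest kick towards $v$,
> $$K_j(i,v)=\max_{p\in F_j,\ \xi\in\Xi}\,(2v-1)\,g_i(p,\xi).$$
> 2. Let $D_j\ge D_j'$ be the two largest of these numbers, and let $(i_j,v_j)$ attain $D_j$.
> 3. Keep operation $v_j$ on edge $i_j$, and set $F_{j+1}=F_j\cap\{p_{i_j}=v_j\}$.

All the $K_j(i,v)$ are positive by (A3), and $D_{j+1}\le D_j'$.

### 3.2 Slow annealing and the selected architecture

**Definition 1 (slow search).** Let $\gamma>0$. The search is *$\gamma$-slow* if $\eta,T_0,\beta$ are fixed, $\theta\to0$, and the epoch length satisfies

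$$\exp(\Lambda^3)\le n\le\exp(\theta^{-\gamma}).\tag{3}$$

Some upper limit on $n$ is needed for annealing to play a role. By (A3), a run of $O(1/\theta)$ mini-batches pushing in one direction decides an edge at temperature $T_0$. So for $n\ge\exp(C/\theta)$ the search typically ends before it is ever cooled.

**Theorem 1 (the selected architecture).** *Assume (A1)–(A3), and suppose that $D_j'<\beta D_j$ for all $j$. Let $0<\gamma<\beta$ and $a>0$. With probability tending to one, a $\gamma$-slow search:*

- *decides the edges in the order $i_1,\dots,i_M$;*
- *keeps operation $v_j$ on edge $i_j$;*
- *decides edge $i_j$ at a temperature $T$ with $\beta D_j-a\le\Lambda T\le D_j+a$.*

*For $M=1$, the lower limit in (3) can be replaced by $\theta^{-1-\epsilon}$, for any fixed $\epsilon>0$.*

The condition $D'_j<\beta D_j$ holds whenever Algorithm 1 meets no ties and $\beta$ is close enough to one. Algorithm 1 uses $\Xi$ but not $\mu$. Hence reweighting the data does not change the limiting output, as long as the support and the assumptions are preserved.

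The next theorem identifies the energy. For $M=1$, let $\kappa_v=K_1(1,v)$ and define

$$U(x)=\begin{cases}-|x|,&-\kappa_0\le x\le\kappa_1,\\+\infty,&\text{otherwise.}\end{cases}$$

**Theorem 2 (the energy).** *Assume (A1)–(A3) with $M=1$, and run (2) at a fixed temperature without pruning. For all small $T$ the chain has a stationary law. For any choice $\pi_T$ of stationary laws, and any open interval $I$ whose endpoints differ from $-\kappa_0$ and $\kappa_1$,*

$$\lim_{T\to0}T\log\pi_T(I)=-\Big(\inf_I U-\min U\Big).$$

So the search does follow a Gibbs law $e^{-U/T}$ on the exponential scale. The energy has one well for each operation, and the depth of a well is the largest kick towards it.

Finally, consider one edge with $N$ operations. Here $p$ lies in the simplex, and $g_i=p_i(r_i-\langle p,r\rangle)$ as in (1). The assumptions become:

- **(B1)** $r$ is continuous in $(p,\xi)$.
- **(B2)** $\mathbb E[r_i-\langle p,r\rangle]>0$ whenever $p_i=0$.
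- **(B3)** The vector $(r_i-r_N)_{i<N}$ satisfies the density bound of (A3) in dimension $N-1$.

Fix an operation $w$, call the others its *rivals*, and put

$$K^+=\min_{p:\,p_w=1/2}\ \max_{\xi}\,g_w(p,\xi),\qquad K^-=\max_{p,\xi}\sum_{i\ne w}\max\{g_i(p,\xi),0\}.$$

**Theorem 3 (many operations).** *Assume (B1)–(B3) and $\beta K^+>3NK^-$. There is $\gamma>0$ such that a $\gamma$-slow search returns $w$ with probability tending to one.*

Update (1) follows [3] in omitting the chain-rule factor $1/T$. If the factor is included, Theorems 1 and 3 hold with $T^2,\beta^2$ in place of $T,\beta$. Indeed, the step size $s$ of the logits is then $T^{-2}$ instead of $T^{-1}$. Between epochs, the proofs use only that the logits grow by at most the same factor as $s$.

### 3.3 Theoretical Analysis

For two-operation edges put $s=1/T$, $z=sx$ and $r_i=-2\eta\,\partial_i\ell$. Let $R$ bound all $|r_i|$, and let $h(y)=\sigma(y)\sigma(-y)$. Within an epoch, the free logits evolve by

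$$z_i(t+1)=z_i(t)+s\,h(z_i(t))\,r_i(p(t),\xi_t),\qquad \tfrac14e^{-|y|}\le h(y)\le e^{-|y|}.\tag{4}$$

Put $u_0=\max\{1,\log(2sR)\}$. We call an edge *central* if $|z_i|\le u_0$. An edge with $|z_i|\ge u_0$ moves by at most $1/2$ in one step.

The proof of Theorem 1 has two parts. The first shows that an edge which has been kicked out goes almost no further.

**Claim 1.** *There are $b,c,u_*>0$ with the following property. Fix an edge $i$, a time $t_0$ and $u\ge\max\{u_*,u_0\}$. Given the past, with probability at least $1-\exp(-ce^u/s)$,*

$$|z_i(t)|\le|z_i(t_0)|+1-\frac b2\sum_{t'=t_0}^{t-1}s\,h(z_i(t'))\tag{5}$$

*for every $t$ in the same epoch such that the edge is free and $|z_i|\ge u$ at times $t_0,\dots,t-1$.*

Thus an edge can reach the threshold on side $v$ only when $sK_j(i,v)$ is about $\Lambda$ or more.

The second part shows that the largest kick does occur. This may require all free edges to be near a tie at the same moment, although each is near a tie only exponentially rarely and the edges interact.

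**Claim 2.** *Fix $A>0$ and a face, and run (4) on it without pruning. There is $C$ such that, for large $s$ and any start with $\|z\|_\infty\le As$, the chain reaches $\|z\|_\infty\le\frac52\log s$ within $e^{Cs}$ steps with probability at least $\exp(-Cs^2\log s)$.*

Forcing one edge to wait at a tie for the others would give only a doubly exponentially small probability. Instead we *park* it, by kicking it to almost the depth of the deepest edge. A bounded number of parkings lowers the largest depth by a constant. The supplementary material contains the complete proofs.

## 4 Examples

### 4.1 Least squares: the search is minimax

Take one edge whose operations have errors $X_0,X_1$, so that $\ell=(pX_1+(1-p)X_0)^2$. Let the errors be independent and centered, with variances $V_0,V_1$. Suppose that $X_v$ is supported on $[-B_v,B_v]$ and has a density bounded below there.

**Corollary 1.** *If $B_1<B_0$ and $\beta$ is close enough to one, the search of Theorem 1 keeps operation 1 with probability tending to one, whatever the variances.*

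*Proof.* Assumption (A1) is clear, and (A2) follows from $L=p^2V_1+(1-p)^2V_0$. We have $\partial_p\ell=2YY'$, where $Y=pX_1+(1-p)X_0$ and $Y'=X_1-X_0$. This change of variables has determinant one, so $(Y,Y')$ has a density bounded below on $[-B_1/2,B_1/2]^2$, uniformly in $p$. Restricting to $Y\in[B_1/4,B_1/2]$ gives (A3).

The largest kick towards an operation with error $y$, against one with error $y'$, is

$$\begin{aligned}f(y,y')&=\max_p\,4\eta\,p(1-p)\,\big(py+(1-p)y'\big)(y'-y)\\&=\max_p\,4\eta\,p(1-p)\Big[\tfrac12(y'^2-y^2)+\big(\tfrac12-p\big)(y-y')^2\Big].\end{aligned}$$

Write $\kappa_0=f(y,y')>0$ with $|y|\le B_0$ and $|y'|\le B_1$. If $|y|>|y'|$, the second expression gives $\kappa_1\ge f(y',y)>\kappa_0$.

Otherwise we may assume $|y|\le y'$, by changing both signs. At the maximizing $p$, the last two factors of the first expression are then positive and strictly increasing in $y'$. Hence $\kappa_1\ge f(y,B_0)>\kappa_0$. Now apply Theorem 1. ∎

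For a concrete case, let $X_1$ be uniform on $[-1,1]$. Let $X_0$ be uniform on $[-2,2]$ with probability $q$, and uniform on $[-q,q]$ otherwise. Then $V_1=1/3$ and $V_0\le2q$.

Maximizing over $y$ gives $f(y,y')\le\eta y'^2$, so $\kappa_0\le\eta$. Taking $p=1/4$ gives $\kappa_1\ge f(-1,2)\ge45\eta/16$. Every $\beta\ge1/2$ therefore works, including the value $0.95$ of [3].

The selected operation has at least $1/(6q)$ times the loss of the other. For small $q$, simply rounding the relaxed optimum $p=V_0/(V_0+V_1)$ would choose correctly.

### 4.2 One rare mini-batch

**Corollary 2.** *Fix $\beta$ and any instance satisfying (A1)–(A3), or (B1)–(B3). For every target architecture there is a mini-batch $\xi^\dagger$, with a convex quadratic loss, that has the following property. For every sufficiently small fixed $q>0$ and a suitable $\gamma>0$, the $\gamma$-slow search under $(1-q)\mu+q\delta_{\xi^\dagger}$ returns the target with probability tending to one.*

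*Proof.* For a target $v\in\{0,1\}^M$, take $\ell(p,\xi^\dagger)=\sum_iB_i(p_i-v_i)^2$. This mini-batch kicks edge $i$ only towards $v_i$, and its largest kick is $16\eta B_i/27$. Choose $B_{i+1}<\beta B_i$, with $16\eta\beta B_M/27$ larger than every original kick. Algorithm 1 then returns $v$, and $D'_j<\beta D_j$ for all $j$.

For a target $w$ among $N$ operations, take $\ell(p,\xi^\dagger)=B(\sum_{i\ne w}p_i)^2$. It gives $g_i\le0$ for all rivals, so $K^-$ is unchanged, while $K^+\ge\eta B/4$. Choose $B$ large.

In both cases the assumptions persist for small $q$ by compactness, so Theorem 1 or Theorem 3 applies. ∎

The mini-batch does not depend on $q$. It changes $L$ by only $O(q)$, and the target may be the worst architecture.

## 5 Conclusion

When mixing lowers the loss, slow anneal-and-prune search with a fixed learning rate selects by extreme gradients. For cells of two-operation edges we identified its output exactly. Cooling more slowly and lowering the threshold therefore need not improve the architecture.

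The results are asymptotic. They concern plain stochastic gradient descent, fixed network weights, and noise with a continuous component. They make no claim about the experiments of [3], which use Adam and a moderate threshold. For three or more operations on an edge we proved only a sufficient condition, and the exact rule remains open.

## 6 Supplementary Material

The positive constants $c,C$ may change from line to line. They depend on the instance and the fixed parameters, but never on $s,\theta,n$. Norms are maximum norms. We rescale $\rho$ and $c_0$ so that (A3) applies to the vector $r$ in (4). Taking marginals shows that it also applies on every face.

### 6.1 Proof of Claim 1

**Lemma 1.** *Let $0<b\le R$. Suppose that $h_t\in[0,e^{-u}]$ is determined before step $t$, that $|\zeta_t|\le R$, and that $\zeta_t$ has conditional mean at least $b$ whenever $h_t>0$. Put $\lambda=be^u/(2R^2s)$. With probability at least $1-e^{-\lambda}$,*

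$$\sum_{t'<t}s\,h_{t'}\zeta_{t'}\ge-1+\frac b2\sum_{t'<t}s\,h_{t'}\qquad\text{for all }t.$$

*Proof.* Suppose $h_t>0$ and $0\le y\le b/(2R^2)$. Then $yR\le1/2$, so

$$\mathbb E\big[e^{-y\zeta_t}\mid\text{past}\big]\le1-yb+y^2R^2\le1-yb/2.\tag{6}$$

Taking $y=\lambda sh_t$ shows that $\exp\big(-\lambda\sum_{t'<t}sh_{t'}(\zeta_{t'}-b/2)\big)$ is a positive supermartingale starting at one. By the maximal inequality, it ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$. ∎

By (A2) and compactness, there are $b,u_*>0$ such that $\zeta=-\mathrm{sgn}(z_i)r_i$ has mean at least $b$ whenever $|z_i|\ge u_*$, whatever the other coordinates of $p$. While $|z_i|\ge u$, a step cannot change the sign of $z_i$, so it changes $|z_i|$ by exactly $-sh(z_i)\zeta$.

Apply Lemma 1 from time $t_0$. Take $h_t=h(z_i(t))$ until $|z_i|<u$, the edge is decided, or the epoch ends, and take $h_t=0$ afterwards. This proves Claim 1. ∎

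### 6.2 Proof of Claim 2

We first show that the noise can steer the chain along a segment.

**Lemma 2.** *Let $z,y$ be states and $W>0$, with $|z_i|,|y_i|\le W$ whenever $z_i\ne y_i$. Let*

$$m=\Big\lceil\frac{32We^W}{\rho s}\Big\rceil,\qquad0<\varepsilon\le\min\Big\{\frac12,\ \frac{\rho s}{32}e^{-\max(\|z\|,\|y\|)}\Big\}.$$

*With probability at least $(c\varepsilon/s)^{Mm}$, chain (4) started at $z$ is within $\varepsilon$ of $y^t=z+\frac tm(y-z)$ at every time $t\le m$.*

*Proof.* The choices of $m$ and $\varepsilon$ give $|y_i^{t+1}-y_i^t|\le\rho sh(y_i^t)/4$ and $\varepsilon\le\rho sh(y_i^t)/8$.

Suppose $\|z(t)-y^t\|\le\varepsilon$. Since $|(\log h)'|\le1$, we have $h(z_i(t))\ge h(y_i^t)/2$. Any point within $\varepsilon$ of $y^{t+1}$ therefore differs from $z(t)$ in coordinate $i$ by at most

$$2\varepsilon+\rho sh(y_i^t)/4\le\rho sh(z_i(t)).$$

So the values of $r$ that lead to such points form a box inside $[-\rho,\rho]^M$, with sides at least $2\varepsilon/s$. Apply (A3) at each step. ∎

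Now let $s$ be large and $\frac52\log s\le d\le As$. Put

$$H=\lfloor40e^{d+1}/(bs)\rfloor+1,\qquad\varepsilon=e^{-(A+1)s}.$$

We prove the following statement.

> (∗) From any state with $\|z\|\le d$, the chain reaches $\|z\|\le d-2$ within $2H$ steps with probability at least $\exp(-Cs\log s)$.

Applying (∗) for $d=As,\ As-2,\dots$, with the strong Markov property, gives Claim 2.

**Parking.** Let $\|z\|\le d+1$, and let $S$ be the set of central edges of $z$. If $S\ne\emptyset$, define

$$\phi(y,\xi)=\max_{i\in S}\big|y_i+s\,h(y_i)\,r_i(\sigma(y),\xi)\big|.$$

By (A1), $\phi$ is $Cs$-Lipschitz in $y$. Call $z$ *dangerous* if $S\neq\emptyset$ and $\mu\{\xi:\phi(z,\xi)>d-3\}\ge\varepsilon$.

Let $z$ be dangerous, and obtain $\tilde z$ by replacing its central coordinates with $u_0$. For all $\xi$ we have $\phi(\tilde z,\xi)\le u_0+\frac12<d-4$. Cut the segment from $z$ to $\tilde z$ into $\lceil s^2\rceil$ equal pieces. Its length is at most $2u_0$, so $\phi$ changes by $o(1)$ across each piece.

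It follows that every $\xi$ with $\phi(z,\xi)>d-3$ has a division point $y$ at which $\phi(y,\xi)\in[d-3.6,\,d-3.4]$. By pigeonhole, some division point has this property for a set of $\xi$ of measure at least $\varepsilon/(2s^2)$. Let $y$ be the first such point.

A *parking* consists of following the segment from $z$ to $y$ within $\varepsilon$, and then drawing a mini-batch from this set. By Lemma 2 with $W=u_0$, it takes $O(\log s)$ steps and has probability at least $\exp(-Cs\log s)$. Throughout it, the edges of $S$ satisfy $|z_i|\le d-3$, and the other edges move by at most one per step. At its end, some edge of $S$ has $|z_i|\ge d-4$.

**A favorable event.** Divide time into stages. A stage that begins at a dangerous state succeeds if a parking occurs. Any other stage is a single step, and succeeds if no central edge lands at $|z_i|>d-3$. This has probability at least $1-\varepsilon$.

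Stop at the first failure, or at the first stage boundary $\tau$ with $\tau\ge H$ or $\|z(\tau)\|>d+1$. Let $E$ be the event that no stage fails. On $E$ we have $\tau\le2H$, and

$$\text{no step before }\tau\text{ takes an edge from }|z_i|<d-4\text{ to }|z_i|>d-3.\tag{7}$$

An edge with $|z_i|\ge d-5$ moves by at most $sRe^{5-d}$ per step. An edge parked at $|z_i|\ge d-4$ therefore needs at least $e^{d-5}/(sR)$ steps to become central again. So any sequence of successful stages contains at most

$$J=M\big(1+HsRe^{5-d}\big)=O(1)$$

parkings.

Let $Q$ be the law obtained by conditioning each stage in turn on its success. Then $\mathbb P(E)$ is the $Q$-expectation of the product of the conditional success probabilities. Since $\varepsilon H\to0$,

$$\mathbb P(E)\ge(1-\varepsilon)^H\exp(-CJs\log s)\ge\exp(-C's\log s).$$

**The depth decreases.** Let $G$ be the event that (5) holds with $u=d-4$, for all edges and all starting times up to $2H$. By Claim 1,

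$$\mathbb P(G^c)\le M(2H+1)\exp(-ce^{d-4}/s)\le\exp(-c's^{3/2}).$$

Hence $\mathbb P(E\cap G)\ge\exp(-Cs\log s)$.

Work on $E\cap G$ and fix an edge. Until it first has $|z_i|<d-4$, inequality (5) gives $|z_i|\le d+1$. This first time is at most $H$, since otherwise

$$d-4\le d+1-\tfrac b8Hse^{-d-1}<d-4.$$

From that time until $\tau$, each entry into $\{|z_i|\ge d-4\}$ lands at $|z_i|\le d-3$ by (7). Inequality (5) then keeps $|z_i|\le d-2$.

In particular $\|z\|\le d+1$ up to time $\tau$. So $\tau\ge H$, and $\|z(\tau)\|\le d-2$. This proves (∗). ∎

### 6.3 Proof of Theorem 1

Decrease $a$ so that $D'_j+a<\beta(D_j-a)$ for all $j$. Write $s_k=1/T_k$. Let $k_j$ be the first epoch with $s_k(D_j-a)\ge\Lambda$, and put $k_0=-1$. For small $\theta$,

$$s_{k_j}<\frac{\Lambda}{\beta(D_j-a)}<\frac\Lambda{D'_j+a}.\tag{8}$$

Since $D_{j+1}\le D_j'$, this gives $k_1<\dots<k_M$. There are $O(\log\Lambda)$ epochs up to $k_M$, and in all of them $1/T_0\le s\le C\Lambda$.

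**Step 1: a decision is made in time.** Suppose that epoch $k_j$ starts on the face $F_j$ with $\|z\|\le\Lambda$. We show that, with probability tending to one uniformly in the start, some edge is decided in the first half of the epoch. Until a decision, the search agrees with the unpruned chain (4). It therefore suffices to make that chain leave $\{\|z\|\le\Lambda\}$. In this epoch $s$ is of order $\Lambda$.

By continuity and the definition of the support, there are a finite logit vector $z^*$, a fixed neighborhood of it, and a set of mini-batches of positive measure on which

$$(2v_j-1)g_{i_j}>D_j-a/2.$$

From any state with $\|z\|\le\Lambda$, consider three moves.

1. Reach $\|z\|\le\frac52\log s$, by Claim 2.
2. Steer to $z^*$ by Lemma 2, with $W=\frac52\log s$ and $\varepsilon=s^{-2}$. This has probability at least $\exp(-Cs^{3/2}\log^2s)$.
3. Draw one of the mini-batches above.

Afterwards $|z_{i_j}|\ge s(D_j-a/2)-C>\Lambda$. So each block of $e^{C\Lambda}$ steps produces a decision with conditional probability at least $\exp(-C\Lambda^2\log\Lambda)$. Since $n\ge\exp(\Lambda^3)$, the assertion follows.

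For $M=1$, replace the first move by Claim 1 with $u=\log(C_1s)$, where $C_1$ is a large constant. With probability at least $1/2$, the chain reaches $|z|<u$ within $C\Lambda e^\Lambda$ steps. Lemma 2, with $W=u$ and a small constant $\varepsilon$, then steers it to $z^*$ with probability at least $\exp(-C\log^2s)$. So $n\ge\theta^{-1-\epsilon}$ suffices.

**Step 2: confinement.** Fix $\gamma'\in(\gamma,\beta)$ and put $u=\gamma'\Lambda$. By Claim 1 and (3), inequality (5) holds for all edges and all starting times up to the end of epoch $k_M$, except with probability at most

$$Cn\log\Lambda\cdot\exp\big(-ce^{\gamma'\Lambda}/\Lambda\big)\to0.$$

Exclude this event and the failures in Step 1. The following facts then hold within each epoch, for each free edge $i$.

**(i)** Until its first visit to $(-u,u)$, the logit $z_i$ keeps its sign and $|z_i|$ grows by at most one.

**(ii)** After a visit to $(-u,u)$ made while the current face lies in $F_j$, and for both values of $v$,

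$$(2v-1)z_i\le\max\{u+2,\ sK_j(i,v)+u_0+1\}.$$

Indeed, a central edge lands at $(2v-1)z_i\le u_0+sK_j(i,v)$. A non-central edge in $(-u,u)$ lands at $|z_i|\le u+1$. By (5), the ensuing stay outside $(-u,u)$ adds at most one.

**(iii)** The edge cannot remain in $u\le|z_i|\le\Lambda$ for more than $C\Lambda e^\Lambda<n/4$ steps. This follows from (5) and $h\ge e^{-\Lambda}/4$.

**Step 3: induction over epochs.** We claim that, at the start of every epoch $k$ with $k_{j-1}<k\le k_j$, the current face is $F_j$ or $F_{j+1}$, and all free edges satisfy

$$(2v-1)z_i\le\max\{(u+2)/\beta,\ s_kK_j(i,v)+C_2\log\Lambda\},\qquad v=0,1.\tag{9}$$

Here $C_2$ is chosen so that $(u_0+1)/\beta\le C_2\log\Lambda$ in all the epochs considered. The claim holds for $k=0$, where $z=0$.

Assume it for epoch $k$. By (i) and (ii), bound (9) holds throughout the epoch with one added to its right side. We have $(u+2)/\beta+1<\Lambda$ because $\gamma'<\beta$. For $(i,v)\ne(i_j,v_j)$, inequality (8) gives

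$$s_kK_j(i,v)+C_2\log\Lambda+1\le\frac{D_j'}{D_j'+a}\Lambda+C_2\log\Lambda+1<\Lambda.$$

So the only decision possible in this epoch is $(i_j,v_j)$, and it requires $s_kD_j\ge\Lambda-C\log\Lambda$.

If $k<k_j$, then by (iii) every edge still free visits $(-u,u)$ during the epoch. Thus (ii) holds at its end. Cooling multiplies $z$ and $s$ by $1/\beta$, which gives (9) for epoch $k+1$.

If $k=k_j$, then by Step 1 the face is $F_{j+1}$ by the middle of the epoch. By (iii), every free edge visits $(-u,u)$ in the second half. So (ii) holds at the end with $K_{j+1}$, which gives (9) for the next epoch with $j+1$ in place of $j$.

This completes the induction and identifies the decisions and their order. The temperature bounds follow from (8) and from $s_kD_j\ge\Lambda-C\log\Lambda$. ∎

### 6.4 Proof of Theorem 2

Let $Z=\{|z|\le u\}$, where $u=\log(C_1s)$ and $C_1$ is a large constant. Outside $Z$, inequality (6) with $y=sh(z)$ gives

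$$\mathbb E\big[e^{|z(t+1)|}\mid z(t)=z\big]\le e^{|z|}-sb/8\le e^{|z|}-1.$$

So the mean hitting time of $Z$ from $z$ is at most $e^{|z|}$.

We use two standard facts [16]. First, a Feller chain has a stationary law if some nonnegative function has mean increment at most $-1$ off a compact set and bounded mean increment on it. This applies here, since the steps are bounded.

Second, if $Z$ is reached almost surely from every state, every stationary law satisfies Kac's formula

$$\pi_T(I)=\int_Z\pi_T(dz)\;\mathbb E_z\sum_{t=1}^\tau\mathbf 1\{x(t)\in I\},\tag{10}$$

where $\tau\ge1$ is the first return time to $Z$. We regard $\pi_T$ as the law of either $x$ or $z=sx$. For $z\in Z$ we have $\mathbb E_z\tau\le e^{Cs}$.

**Upper bound.** Fix $a>0$ and start in $Z$. Then $x(1)\in[-\kappa_0-Tu,\ \kappa_1+Tu]$. Outside $Z$, the mean increment of $|z|$ is at most $-bsh(z)$. Optional stopping gives

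$$\mathbb E\sum_{1\le t<\tau}bs\,h(z(t))\le\mathbb E|z(1)|\le Cs.$$

For every $d\ge0$, the excursion therefore spends at most $Ce^{sd}$ steps in $\{|x|\le d\}$ on average.

To leave $[-\kappa_0-a,\ \kappa_1+a]$ on side $v$, the excursion must enter $\{(2v-1)z\ge u'\}$, where $u'=s(\kappa_v+a/2)$, by a step of size at most one. It must then violate (5) at level $u'$. The mean number of entries is at most $\mathbb E\tau$, so by Claim 1 this has probability at most $e^{Cs}\exp(-ce^{sa/2}/s)$. After the first such exit, the rest of the excursion has mean length at most $e^{Cs}$.

By (10),

$$\pi_T(I)/\pi_T(Z)\le Ce^{sd_a}+\exp(-e^{cs}),$$

where $d_a=\sup\{|x|:x\in I\cap[-\kappa_0-a,\kappa_1+a]\}$. The first term is absent if the intersection is empty.

**Lower bound.** Let $x^*\in(-\kappa_0,\kappa_1)\setminus\{0\}$ and $0<a<|x^*|/3$. Since $g(0,\xi)=0$, the intermediate value theorem gives $p^*\in(0,1)$ and $\xi^*\in\Xi$ with $g(p^*,\xi^*)=x^*$. Hence there is a fixed interval $B$ around $\sigma^{-1}(p^*)$, contained in $Z$ for large $s$, from which $|x(1)-x^*|<a$ with probability at least $c$.

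Apply Lemma 2 with $W=u$ and a small constant $\varepsilon$. Its number of steps does not depend on the starting point in $Z$, so stationarity gives

$$\pi_T(B)\ge\pi_T(Z)\exp(-C\log^2s).$$

Within $2a$ of $x^*$, each step changes $x$ by at most $Re^{-s(|x^*|-2a)}$. A chain that lands within $a$ of $x^*$ thus stays within $2a$, and outside $Z$, for at least $\lfloor ae^{s(|x^*|-2a)}/R\rfloor$ steps. By (10),

$$\pi_T\big((x^*-3a,\,x^*+3a)\big)\ge\pi_T(Z)\,e^{s(|x^*|-2a)-o(s)}.$$

Letting $a\to0$ in both bounds gives

$$T\log\big(\pi_T(I)/\pi_T(Z)\big)\to-\inf_IU.$$

The case $I=\mathbb R$ gives $T\log\pi_T(Z)\to\min U$, and the theorem follows. ∎

### 6.5 Proof of Theorem 3

Let $z=s\alpha$, and let $R$ bound all $|r_i-r_j|$. A pruned operation has $p_i=0$, and its logit is kept fixed for the rest of the epoch. Thus $\sum_iz_i$ is constant within an epoch. Let $z_{\max}$ be the largest surviving logit, and call $z_{\max}-z_w$ the *lag*.

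Choose $a>0$ with $\beta(K^+-K^--a)>2NK^-$. Let $k^*$ be the first epoch with $s(K^+-K^--a)\ge\Lambda$. There is $a'>0$ such that, in all epochs up to $k^*$, we have $s\le C\Lambda$ and

$$2NsK^-\le(1-a')\Lambda.\tag{11}$$

**Step 1: stretches in which $w$ is light.** Let $u=O(\Lambda)$ be large enough that $sRe^{-u}\le1$ and, by (B2), that $\mathbb E[r_i-\langle p,r\rangle]\ge b>0$ whenever $p_i\le e^{-u}$. By Lemma 1, for each $i$ and $t_0$, except with probability $\exp(-ce^u/s)$,

$$z_i(t)\ge z_i(t_0)-1+\frac b2\sum_{t'=t_0}^{t-1}sp_i(t')\tag{12}$$

whenever $p_i\le e^{-u}$ at times $t_0,\dots,t-1$ of one epoch.

Suppose that (12) holds for all relevant operations and times, and that $w$ survives with $p_w\le e^{-u}$ at times $t_0,\dots,t-1$. We claim that

$$z_{\max}(t)\le z_{\max}(t_0)+(N-1)(sK^-+u+2).\tag{13}$$

In each of these steps $z_w$ gains at most one, and the rivals together gain at most $sK^-$. So no logit loses more than $sK^-+1$ in a step.

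Let $t_1$ minimize $z_{\max}$ over $[t_0,t]$, and let $i$ survive at $t_1$. If $p_i\le e^{-u}$ throughout $[t_1,t)$, then $z_i(t)\ge z_i(t_1)-1$. Otherwise let $t'$ be the last time in $[t_1,t)$ with $p_i>e^{-u}$. Then

$$z_i(t')>z_{\max}(t')-u\ge z_i(t_1)-u.$$

One step followed by (12) gives $z_i(t)\ge z_i(t_1)-(sK^-+u+2)$.

So no logit loses more than $sK^-+u+2$ between $t_1$ and $t$. Since the sum is conserved, none gains more than $N-1$ times this amount. This proves (13).

By (12) and (13), the lag grows by at most $(N-1)sK^-+Cu$ during the stretch. Also, $p_w\ge\theta$ while $w$ survives, except possibly at the first step of an epoch. The same two inequalities therefore show that a stretch with initial lag $O(\Lambda)$ lasts at most $C\Lambda/\theta$ steps.

**Step 2: $w$ survives through epoch $k^*$.** Take $u=2\gamma\Lambda$. By (3) and a union bound, (12) holds for all operations and starting times through epoch $k^*$, with probability tending to one.

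At a state with $p_w>e^{-u}$, the lag is below $u$. After the next step it is at most $u+2sK^-$. By Step 1, from the first such state in an epoch until the end of that epoch, the lag is at most $(N+1)sK^-+Cu$.

Cooling preserves this bound, with the new $s$ and with $C/\beta$ in place of $C$. Until the first such state in the next epoch, Step 1 then bounds the lag by

$$2NsK^-+C'u\le(1-a'/2)\Lambda,$$

by (11), provided $\gamma$ is small. This gives $p_w\ge e^{-(1-a'/2)\Lambda}/N>\theta$, so $w$ is not pruned.

Since $n>C\Lambda/\theta$, the next epoch also contains a state with $p_w>e^{-u}$. The argument therefore continues by induction from the initial state $z=0$.

**Step 3: the rivals are pruned.** Work in epoch $k^*$, where $s$ is of order $\Lambda$. Start from any state in which $w$ and some rival survive and all surviving weights are at least $\theta$. We show that a pruning occurs within $e^{2\Lambda}$ steps with probability at least $e^{-s^2}$. The construction below stops early if a pruning occurs.

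Now take $u=\frac52\log s$. With probability at least $1/2$, (12) holds for all operations and all starting times in this period. By Step 1, we then reach $p_w>e^{-u}$ within $C\Lambda/\theta$ steps.

If at that point $p_w>1-e^{-u}$, then (12) applies to every rival. Up to a loss of one, their logits rise by at least $bs\theta/2$ per step, while $z_w$ gains at most $N$ by conservation. Within $C\Lambda/\theta$ further steps we have $p_w\le1-e^{-u}$. These steps have size $o(1)$, so $p_w>1/2$ at that moment. In either case we have reached $e^{-u}\le p_w\le1-e^{-u}$.

Next we steer $p_w$ to $1/2$. Let $\delta=s^{-7/4}$, and let $j$ be the currently heaviest rival, so that $p_j\ge e^{-u}/N$. Define

$$r_w^*=\pm\frac{\delta}{sp_w},\qquad r_j^*=\mp\frac{\delta}{sp_j},\qquad r_i^*=0\ \text{ otherwise},$$

with the sign that moves $p_w$ towards $1/2$. Then $\|r^*\|=o(1)$ and $\langle p,r^*\rangle=0$.

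By (B3), with probability at least $s^{-C}$, the vector $r$ is within $s^{-4}$ of $r^*$ plus a constant vector. Such a step moves $\log\frac{p_w}{1-p_w}$ in the chosen direction by between $\delta/2$ and $3\delta$. After $O(s^{7/4}\log s)$ such steps, this quantity is within $3\delta$ of zero. The whole sequence has probability at least $\exp(-Cs^{7/4}\log^2s)$.

By compactness there is $c>0$ such that $\mu\{g_w(p,\xi)>K^+-a/2\}\ge c$ whenever $|p_w-\frac12|\le c$. After one such mini-batch, every surviving rival $i$ satisfies

$$z_w-z_i\ge s(K^+-K^--a/2)-1>\Lambda,$$

and is pruned. The product of these probabilities exceeds $e^{-s^2}$ for large $s$, as claimed.

Finally, divide epoch $k^*$ into $N$ equal parts. Since $n\ge\exp(\Lambda^3)$, with probability tending to one each part that begins with $w$ and a rival surviving contains a pruning. By Step 2 the pruned operation is never $w$. Hence $w$ alone remains. ∎
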